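# A Short Convergence Proof for Iiduka's Algorithm for Inconsistent Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Iiduka proposed an algorithm with three-term conjugate gradient directions for minimizing a convex function with Lipschitz gradient over the fixed point set of a nonexpansive mapping on $\mathbb{R}^N$. Under boundedness assumptions and eight conditions on the parameters, he proved that the distance from the iterates to the solution set tends to zero. His proof rests on showing that consecutive iterates differ by $o(\alpha_n)$, where $\alpha_n$ is the gradient step size. We give a short, self-contained proof of the full theorem that does without this estimate. One elementary lemma on real sequences is applied twice, first for feasibility and then for optimality. The same proof works under weaker parameter conditions, and an example shows that the estimate can fail under those conditions.

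**Keywords:** convex optimization; fixed point; Halpern iteration; inconsistent split feasibility problem; nonexpansive mapping

**Mathematics Subject Classification:** 47H09; 65K05; 90C25

## 1 Introduction

The multiple-set split feasibility problem [4] asks for a point $x$ lying in given closed convex sets $C^{(i)}\subset\mathbb{R}^N$ such that $Ax$ lies in given closed convex sets $Q^{(j)}\subset\mathbb{R}^M$, where $A$ is a matrix. When there is no such point, one may keep the constraints $x\in C^{(i)}$ and minimize a weighted sum of the squared distances from $Ax$ to the sets $Q^{(j)}$. Iiduka [9] treated this compromise as an instance of the following problem.

**Problem 1.1.** *Let $T\colon\mathbb{R}^N\to\mathbb{R}^N$ be nonexpansive (that is, $1$-Lipschitz), with nonempty fixed point set $\mathrm{Fix}(T)$. Let $f\colon\mathbb{R}^N\to\mathbb{R}$ be convex and differentiable, with $L$-Lipschitz gradient for some $L>0$. Find a point of*
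$$X^\star:=\operatorname*{argmin}_{x\in \mathrm{Fix}(T)} f(x).$$

His algorithm combines a gradient step of size $\alpha_n$, an application of $T$, an anchor step of Halpern type [6] with weight $\gamma_n$, and conjugate gradient corrections. His main result [9, Theorem 2.1], restated as Theorem 2.1 below, is that its iterates satisfy $d(x_n,X^\star)\to0$ under Assumption 2.1.

The proof in [9], which is the only earlier proof we know of, has six lemmas. It obtains optimality by dividing a one-step inequality by $\alpha_n$ and passing to the limit. This requires the rate
$$\|x_{n+1}-x_n\|=o(\alpha_n), \tag{1.1}$$
whose derivation [9, Lemma 2.3] is the longest part of the argument. Estimates of this kind also occur for hierarchical fixed point problems; see, e.g., [5].

We show that (1.1) is unnecessary. It suffices to know that $x_{n+1}-x_n\to0$, which makes every cluster point feasible. The squared distance to a sublevel set of $f$ in $\mathrm{Fix}(T)$ then decreases by a fixed multiple of $\alpha_n$ at each late step at which it is not small, so it tends to zero. Both facts follow from one lemma on real sequences. Besides (1.1), the proof dispenses with the variational inequality for $X^\star$ and with the theorems on strongly nonexpansive sequences [1] used in [9].

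The ingredients have clear precedents. Comparing consecutive iterates is standard for Halpern's iteration [15, 16], and both this comparison and the boundedness argument in Lemma 2.2 appear in [9]. The use of the squared distance to the solution set is familiar from Cabot [3] and Solodov [14] in bilevel optimization. The closest argument we know is that of Helou and Simões [8, Propositions 2 and 3], who prove feasibility and then optimality for a bilevel subgradient scheme. Ogura and Yamada [12] treat nonstrictly convex minimization over a bounded fixed point set by the hybrid steepest descent method, which has no anchor. Lemma 2.1 is a variant of the subsequence lemmas of Maingé [10], Saejung and Yotkaew [13], and He and Yang [7]. Our contribution is to combine these ideas so that (1.1) is never needed, for an arbitrary nonexpansive $T$.

Section 2 states the algorithm and proves the theorem. Section 3 gives two examples concerning the weaker hypotheses, and Section 4 concludes.

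## 2 The Algorithm and Its Convergence Analysis

We write $P_K$ for the metric projection onto a nonempty closed convex set $K$, and $d(x,Z):=\inf_{z\in Z}\|x-z\|$. For vectors, the symbols $o(\cdot)$ and $O(\cdot)$ refer to the norm as $n\to\infty$.

**Algorithm 2.1** ([9]). *Fix a nonempty closed convex set $K\subset\mathbb{R}^N$, a number $\mu\in(0,1]$, parameters $\alpha_n,\gamma_n>0$ and $\beta_n^{(i)},\delta_n^{(i)}\in[0,1]$ $(i=1,2)$, and vectors $x_0,d_0^f,d_0^T\in\mathbb{R}^N$. For $n=0,1,\dots$, choose $w_n,z_n\in\mathbb{R}^N$ and compute*
$$
\begin{aligned}
y_n&:=P_K(x_n+\alpha_nd_n^f),\\
d_{n+1}^T&:=T(y_n)-y_n+\beta_n^{(1)}d_n^T+\beta_n^{(2)}w_n,\\
\bar x_{n+1}&:=P_K(y_n+\mu d_{n+1}^T),\\
x_{n+1}&:=P_K(\gamma_nx_0+(1-\gamma_n)\bar x_{n+1}),\\
d_{n+1}^f&:=-\nabla f(x_{n+1})+\delta_n^{(1)}d_n^f-\delta_n^{(2)}z_n.
\end{aligned}
$$

Particular values of $d_0^f$ and $d_0^T$ are prescribed in [9]. They play no role here.

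### 2.1 Convergence when $\mathrm{Fix}(T)$ is bounded

The hypotheses of [9] are as follows.

**Assumption 2.1.**

(A1) *$K$ is bounded and contains $\mathrm{Fix}(T)$.*

(A2) *The sequences $(w_n)$ and $(z_n)$ are bounded.*

(A3) *We have $\alpha_n\in(0,2/L]$, $\gamma_n\in(0,1]$, and, for $i=1,2$,*
$$
\begin{aligned}
&\text{(C1) } \textstyle\sum_n\gamma_n=\infty, &&\text{(C2) } \alpha_n\to0,\ \gamma_n\to0,\\
&\text{(C3) } |1/\alpha_{n+1}-1/\alpha_n|=o(\gamma_{n+1}), &&\text{(C4) } |1-\gamma_n/\gamma_{n+1}|=o(\alpha_{n+1}),\\
&\text{(C5) } \gamma_n=o(\alpha_n), &&\text{(C6) } \alpha_n/\alpha_{n+1},\ \gamma_n/\gamma_{n+1}\text{ are bounded},\\
&\text{(C7) } \beta_n^{(i)}\le\gamma_n^2, &&\text{(C8) } \delta_n^{(i)}\le\gamma_{n+1}^2.
\end{aligned}
$$

**Theorem 2.1** ([9, Theorem 2.1]). *If Assumption 2.1 holds, then the iterates of Algorithm 2.1 for Problem 1.1 satisfy $d(x_n,X^\star)\to0$.*

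We use only the following consequences of Assumption 2.1.

(B1) $K\supset\mathrm{Fix}(T)$, and $(y_n)$, $(w_n)$, $(z_n)$ are bounded.

(B2) $\alpha_n\in(0,2/L]$, $\gamma_n\in(0,1]$, $\alpha_n\to0$, $\gamma_n=o(\alpha_n)$, and $\sum_n\gamma_n=\infty$.

(B3) Each of $|\alpha_n-\alpha_{n-1}|$, $|\gamma_n-\gamma_{n-1}|$, $\beta_n^{(i)}$, $\delta_{n-1}^{(i)}$ $(i=1,2)$ is $o(\gamma_n)$.

Conditions (B1) and (B2) are immediate. For (B3), multiply $|1/\alpha_n-1/\alpha_{n-1}|=o(\gamma_n)$ by $\alpha_n\alpha_{n-1}$, multiply $|1-\gamma_{n-1}/\gamma_n|=o(\alpha_n)$ by $\gamma_n$, and use (C2), (C7), and (C8).

### 2.2 Proof of Theorem 2.1

Assume (B1)–(B3). We need two textbook facts, both also used in [9].

* The projection $P_K$ is nonexpansive.
* The mapping $G_n:=\mathrm{Id}-\alpha_n\nabla f$ is nonexpansive. Indeed, with $g:=\nabla f(x)-\nabla f(y)$, the Baillon–Haddad inequality $\langle g,x-y\rangle\ge\|g\|^2/L$ ([2], [11, Theorem 2.1.5]) gives $\|x-y-\alpha_ng\|^2\le\|x-y\|^2-\alpha_n(2/L-\alpha_n)\|g\|^2$.

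We also use the elementary projection inequality
$$\|P_K(v)-p\|^2+\|v-P_K(v)\|^2\le\|v-p\|^2\qquad(v\in\mathbb{R}^N,\ p\in K). \tag{2.1}$$

**Lemma 2.1.** *Let $a_n,t_n\ge0$ and $b_n\in\mathbb{R}$ satisfy $\sum_nt_n=\infty$ and $a_{n+1}\le a_n-t_nb_n$ for $n\ge1$. Suppose that $a_{n_k+1}\to0$ along every subsequence with $\limsup_kb_{n_k}\le0$. Then $a_n\to0$.*

*Proof.* Fix $\varepsilon>0$. There are $c>0$ and $m\geq 1$ such that $b_n\ge c$ whenever $n\ge m$ and $a_{n+1}>\varepsilon$. Otherwise some subsequence would satisfy $b_{n_k}<1/k$ and $a_{n_k+1}>\varepsilon$, contrary to the hypothesis. Hence $a_{n+1}\le\max\{\varepsilon,\,a_n-ct_n\}$ for $n\ge m$, and by induction
$$a_n\le\max\Big\{\varepsilon,\ a_m-c\sum_{j=m}^{n-1}t_j\Big\}.$$
The right side equals $\varepsilon$ for large $n$. □

Define
$$\hat T:=(1-\mu)\mathrm{Id}+\mu T,\qquad S:=P_K\hat TP_K,\qquad F_n(x):=P_K\big(\gamma_nx_0+(1-\gamma_n)SG_n(x)\big).$$
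The mappings $\hat T$ and $S$ are nonexpansive and fix every point of $\mathrm{Fix}(T)$. The mapping $F_n$ is $(1-\gamma_n)$-Lipschitz. The next lemma removes the conjugate gradient terms from the analysis.

**Lemma 2.2.** *The sequence $(x_n)$ is bounded, and*
$$x_{n+1}=F_n(x_n)+o(\gamma_n)=SG_n(x_n)+O(\gamma_n). \tag{2.2}$$

*Proof.* By (B1) and (B3), there is a constant $M$ such that $\|d_{n+1}^T\|\le M+\frac12\|d_n^T\|$ for large $n$. So $(d_n^T)$ is bounded, and therefore so are $(\bar x_n)$, $(x_n)$, and $(\nabla f(x_n))$. The same argument now bounds $(d_n^f)$. By (B3),
$$x_n+\alpha_nd_n^f=G_n(x_n)+o(\gamma_n),\qquad y_n+\mu d_{n+1}^T=\hat T(y_n)+o(\gamma_n).$$
Substituting into the algorithm and using nonexpansivity gives the first equality in (2.2). The second holds because $SG_n(x_n)$ is bounded and lies in $K$, so that $\|F_n(x_n)-SG_n(x_n)\|\le\gamma_n\|x_0-SG_n(x_n)\|=O(\gamma_n)$. □

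**Lemma 2.3.** *We have $x_{n+1}-x_n\to0$, and every cluster point of $(x_n)$ belongs to $\mathrm{Fix}(T)$.*

*Proof.* For every $x$,
$$\|F_n(x)-F_{n-1}(x)\|\le|\gamma_n-\gamma_{n-1}|\,\|x_0-SG_{n-1}(x)\|+|\alpha_n-\alpha_{n-1}|\,\|\nabla f(x)\|.$$
At $x=x_{n-1}$ this is $o(\gamma_n)$ by (B3), which also gives $\gamma_{n-1}/\gamma_n\to1$. Thus (2.2) yields $x_n=F_n(x_{n-1})+o(\gamma_n)$. Subtracting this from $x_{n+1}=F_n(x_n)+o(\gamma_n)$, we find that $a_n:=\|x_n-x_{n-1}\|$ satisfies
$$a_{n+1}\le a_n-\gamma_n\big(a_n+o(1)\big).$$
Apply Lemma 2.1 with $t_n=\gamma_n$ and $b_n=a_n+o(1)$. If $\limsup_kb_{n_k}\le0$, then $a_{n_k}\to0$, and so $a_{n_k+1}\to0$. Hence $a_n\to0$.

Now let $x$ be a cluster point. Passing to the limit along a subsequence in (2.2) gives $x=S(x)$. In particular $x\in K$, so $x=P_K(v)$ with $v:=\hat T(x)$. For $p\in\mathrm{Fix}(T)$, (2.1) gives
$$\|x-p\|^2+\|v-x\|^2\le\|v-p\|^2\le\|x-p\|^2.$$
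Hence $v=x$, that is, $T(x)=x$. □

*Proof of Theorem 2.1.* Fix $p\in\mathrm{Fix}(T)$, and consider the nonempty closed set
$$Z:=\{z\in\mathrm{Fix}(T):f(z)\le f(p)\}.$$
Put $a_n:=d(x_n,Z)^2$, and let $p_n$ be a point of $Z$ nearest to $x_n$. The sequence $(p_n)$ is bounded and $S(p_n)=p_n$. By (2.2), (B2), and the convexity of $f$,
$$
\begin{aligned}
a_{n+1}\le\|x_{n+1}-p_n\|^2&\le\|x_n-\alpha_n\nabla f(x_n)-p_n\|^2+O(\gamma_n)\\
&=a_n-2\alpha_n\langle\nabla f(x_n),x_n-p_n\rangle+o(\alpha_n)\\
&\le a_n-2\alpha_n\big(f(x_n)-f(p)+o(1)\big).
\end{aligned}
$$
Apply Lemma 2.1 with $t_n=2\alpha_n$, whose sum diverges by (B2), and $b_n=f(x_n)-f(p)+o(1)$. If $\limsup_kb_{n_k}\le0$, then every cluster point of the bounded sequence $(x_{n_k})$ lies in $Z$, by Lemma 2.3 and the continuity of $f$. Thus $d(x_{n_k},Z)\to0$, and $a_{n_k+1}\to0$ because $x_{n+1}-x_n\to0$. Hence $a_n\to0$.

Every cluster point $x$ of $(x_n)$ therefore satisfies $x\in\mathrm{Fix}(T)$ and $f(x)\le f(p)$. Since $p\in\mathrm{Fix}(T)$ was arbitrary, $x\in X^\star$. As $(x_n)$ is bounded, $X^\star$ is nonempty and $d(x_n,X^\star)\to0$. □

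### 2.3 Convergence when $\mathrm{Fix}(T)$ may be unbounded

Subsection 2.2 used nothing beyond (B1)–(B3), so it also proves the following.

**Theorem 2.2.** *If (B1)–(B3) hold, then $X^\star\neq\emptyset$, and the iterates of Algorithm 2.1 for Problem 1.1 satisfy $d(x_n,X^\star)\to0$.*

This contains the second theorem of [9], Theorem 2.2 there, in which (A1) is replaced by the assumption that $K=\mathbb{R}^N$ and that $(y_n)$ and $(\nabla f(x_n))$ are bounded.

## 3 Examples

These examples are not needed for the proof. The first shows that (B2) and (B3) are strictly weaker than (A3).

**Example 3.1.** For $a,b>0$, let
$$\alpha_n=\frac{2}{L(n+1)^a},\qquad\gamma_n=\frac1{(n+1)^b},\qquad\beta_n^{(i)}=\gamma_n^2,\qquad\delta_n^{(i)}=\gamma_{n+1}^2.$$
Since $|\alpha_n-\alpha_{n-1}|=O(n^{-1-a})$ and $|\gamma_n-\gamma_{n-1}|=O(n^{-1-b})$, conditions (B2) and (B3) hold whenever $a<b\le1$. Condition (C3) requires in addition that $a+b<1$. In particular, the classical anchor weight $\gamma_n=1/(n+1)$ is admitted here for every $a\in(0,1)$, whereas (A3) excludes it.

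The second shows that (1.1) does not follow from the hypotheses we used, so our argument cannot contain that estimate implicitly.

**Example 3.2.** Let $N=1$, $T=-\mathrm{Id}$, $f=0$, $L=\mu=1$, and $K=[-1,1]$. Take $x_0=d_0^f=d_0^T=0$, $w_n=1$, and $z_n=0$. Let $\beta_0^{(2)}=1$, let all other $\beta_n^{(i)}$ and all $\delta_n^{(i)}$ vanish, and put
$$\alpha_n=(n+1)^{-3/4},\qquad\gamma_n=1-\sqrt{\frac{n+1}{n+2}}.$$
Since $\gamma_n\sim1/(2n)$, conditions (B1)–(B3) hold. The algorithm gives $x_1=1/\sqrt2$ and $x_{n+1}=-(1-\gamma_n)x_n$ for $n\ge1$, so
$$x_n=\frac{(-1)^{n-1}}{\sqrt{n+1}}\qquad(n\ge1).$$
The iterates converge to the solution $0$, but $|x_{n+1}-x_n|/\alpha_n\ge(n+1)^{1/4}\to\infty$.

## 4 Conclusion

Up to an error $o(\gamma_n)$, Algorithm 2.1 is an anchored gradient iteration. Under (B1)–(B3), Lemma 2.1 with weights $\gamma_n$ makes its cluster points feasible, and the same lemma with weights $2\alpha_n$ makes them optimal. This proves both convergence theorems of [9] without any rate estimate for consecutive iterates, and for a larger class of step sizes.
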